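# Efficiency bounds and efficient inference for nonlinear effects in multivariable Mendelian randomization with more weak instruments than individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-corrected Mendelian randomization (MR) can estimate a linear causal effect from $m$ weak instruments and $n$ individuals when $m=o(n^2)$. This paper determines how precisely the shape of the effect can be estimated when $m$ far exceeds $n$. We consider individual-level data from one cohort and independent valid instruments with diffuse additive effects on a fixed number of exposures. The outcome model is nonparametric and nonseparable, subject to smoothness and moment conditions. Neither genotypes nor noise need be Gaussian. The target is the $k$th directional derivative of the mean outcome under a shift of the exposures.

First, for $k\ge2$ and $n\ll m\ll n^{1+1/k}$, we obtain the exact local asymptotic minimax risk. Second, we construct a bias-corrected estimator that is asymptotically normal, has a consistent standard error, and comes arbitrarily close to this bound. Third, for one exposure and localized alternatives, we find the exact asymptotic power envelope, including at the boundary $m\asymp n^{1+1/k}$. From that boundary on, uniformly consistent estimation is impossible. The lower bounds rest on an inequality for the Fisher information of exchangeable mixtures.

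## 1 Introduction

MR uses genetic variants as instrumental variables (IVs) to separate the effect of an exposure from confounding. Most exposures are polygenic, so the available instruments are numerous and individually weak. Yang, Lorincz-Comi and Zhu (2023) model this by letting $m$ variants share a fixed genetic covariance. Their bias-corrected estimating equation, MRBEE, removes the bias caused by estimation error and sample overlap. A striking part of their theory is the range $n\ll m\ll n^2$. There the genetic effects cannot be estimated consistently, yet a linear causal effect can be.

Many applied questions concern departures from linearity, such as whether an effect flattens or whether two exposures interact. Existing approaches stratify the cohort (Staley and Burgess, 2017; Tian et al., 2023), fit polynomial control functions (Sulc et al., 2022), or use products of genetic scores (Rees et al., 2020). Identification in nonseparable triangular models is studied by Imbens and Newey (2009). These works do not determine the attainable precision when the instrument must be learned from the same individuals and $m\gg n$.

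Optimality theory for many instruments has mostly concerned linear models (Chioda and Jansson, 2009; Anderson et al., 2010). The closest nonlinear result is that of van der Laan, Kallus and Bibaut (2025). They develop efficiency theory for a separable model with one categorical instrument having many levels, so that individuals share instrument values.

Our problem is also related to high-dimensional index models. Kong and Valiant (2018) estimate signal strength with fewer observations than covariates. Chen, Liu and Mukherjee (2024) use U-statistics for generalized linear models with a known link. Sawaya, Uematsu and Imaizumi (2024) estimate an unknown link when the covariates are Gaussian and $m\asymp n$. None of these gives an efficiency bound for the shape of an unknown response when $m\gg n$.

The first contribution of this paper is such a bound. Let $\theta_k$ be the $k$th derivative of the mean outcome when everyone's exposures $x$ are shifted in direction $a$, and let $z$ be the genetic component of $x$. Under the conditions of Section 2, for $k\ge2$ and $n\ll m\ll n^{1+1/k}$, the local minimax mean squared error is asymptotically
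$$
k!\,\sigma^2\,(a^\top\Lambda^{-1}a)^k\,\frac{m^k}{n^{k+1}},\qquad \sigma^2=\mathrm E\,\mathrm{var}(y\mid x),\quad \Lambda=\mathrm{cov}\{\mathrm E(z\mid x,y)\},
$$
with $\sigma^2$ and $\Lambda$ evaluated in the limit $m\to\infty$. The formula holds at every regular causal mechanism. For one exposure we also obtain the power envelope against localized alternatives.

The second contribution is an estimator that comes arbitrarily close to the bound. It extends the overlap correction of MRBEE to every order, uses no sample splitting, and costs $O(knm)$ operations.

Section 2 describes the model. Section 3 presents the estimator, Section 4 the optimality results, and Section 5 a discussion. All proofs are in the Appendix.

## 2 Mendelian Randomization

### 2.1 Notation

For vectors and tensors, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the entrywise inner product and norm. The $L_q$ norm of a random variable is $\|\cdot\|_{L_q}$. A sum $\sum^{\ne}$ runs over tuples with distinct entries, and $\Phi$ is the standard normal distribution function. A smooth function is *tame* if it and each of its derivatives grow at most polynomially.

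### 2.2 Mendelian randomization model

We observe independent and identically distributed $D_i=(g_i,w_i)$, $i=1,\dots,n$. Here $g_i\in\mathbb R^m$ contains the genotypes, and $w_i=(x_i,y_i)$ contains $p$ exposures and an outcome. The model is
$$
x_i=z_i+u_i,\qquad z_i=B^\top g_i,\qquad y_i=F(x_i,v_i),\tag{1}
$$
where $B=(\beta_1,\dots,\beta_m)^\top$ and $(u_i,v_i)$ is independent of $g_i$. The function $F$ is unknown. The noise $v_i$ may have any dimension and may depend on $u_i$, which allows both confounding and effect heterogeneity.

The outcome takes values in $\mathbb R$ or in a finite set of at least two real numbers. In the second case, integrals over $y$ are sums. We call the density $f(w\mid z)$ of $(z+u,F(z+u,v))$ the *mechanism*, and we write $\bar\phi(z)=\int\phi(w)f(w\mid z)\,dw$.

Shifting the exposures by $\delta$ changes $f(\cdot\mid z)$ to $f(\cdot\mid z+\delta)$. For a fixed direction $a\ne0$, with $\partial_a=a^\top\nabla$, the target is therefore
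$$
\theta_k=\frac{d^k}{ds^k}\,\mathrm E F(x+sa,v)\Big|_{s=0}=\mathrm E\,\partial_a^k\bar y(z).
$$
In the linear model $y=\theta^\top x+v$, we have $\theta_1=a^\top\theta$ and all higher derivatives vanish. Interactions are mixed derivatives, which are linear combinations of directional ones. We keep $p$ and $k$ fixed and put
$$
r_n=(m^k/n^{k+1})^{1/2}.
$$

### 2.3 Regularity conditions

**Definition 1 (Regular mechanism).** A mechanism is regular if it is smooth in $z$ and satisfies the following, where derivatives are taken in $z$.

- (a) It is bounded away from zero on compact sets of $(w,z)$. For $w$ in a compact set, $f$ and each derivative are bounded uniformly in $z$.
- (b) For some $r_0>0$, every multi-index $\alpha$ (including zero) and every $q\ge1$,
$$\sup_{\|z-z'\|\le r_0}\int\Big|\frac{\partial^\alpha f(w\mid z')}{f(w\mid z)}\Big|^qf(w\mid z)\,dw<\infty .$$
- (c) For every $q\ge1$, $\int\|w\|^qf(w\mid z)\,dw$ grows at most polynomially in $z$.

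**Condition 1.**

- (C1) The entries of $g_i$ are independent, with mean 0, variance 1 and $|g_{ij}|\le C_0$.
- (C2) $B^\top B\to\Psi$ for a positive definite $\Psi$, and $\sum_j\|\beta_j\|^4=O(1/m)$.
- (C3) The mechanism $f$ is regular.

Condition (C1) covers standardized common variants with unequal allele frequencies. Condition (C2) holds in probability under the random-effect model of Yang et al. (2023). Condition (C3) covers, for example, $y=G(x)+v$ and $y=1\{G(x)+v>0\}$, where $G$ is continuous and polynomially bounded and $(u,v)$ is nondegenerate Gaussian. By (b), (c) and the Cauchy–Schwarz inequality, $\bar\phi$ is tame whenever $\phi$ is polynomially bounded. For uniform statements we use
$$
\mathcal B_m(C_1)=\Big\{B:\ B^\top B=\Psi,\ \sum_j\|\beta_j\|^4\le C_1/m\Big\}.
$$

Let $Z\sim\mathcal N(0,\Psi)$. A subscript 0 denotes the limiting population, in which $z\sim\mathcal N(0,\Psi)$ and $w\sim f(\cdot\mid z)$. In it, $w$ has density $\pi(w)=\mathrm Ef(w\mid Z)$. Define
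$$
\sigma^2=\mathrm E_0\mathrm{var}_0(y\mid x),\qquad \Lambda=\mathrm{cov}_0\{\mathrm E_0(z\mid w)\},\qquad V_k=k!\,\sigma^2(a^\top\Lambda^{-1}a)^k .
$$
We have $\sigma^2>0$ because $f>0$, and $\Lambda$ is positive definite because $\mathrm{cov}_0(z,x)=\Psi$.

**Definition 2 (Path of order $k$).** A path of order $k$ through $f$ is a family $f_t=f+t\Delta$, $0\le t\le t_0$, with $t_0|\Delta|\le f/2$. The function $\Delta(w,z)$ has compact support, is smooth in $z$ with bounded derivatives, and satisfies
$$
\int\Delta(x,y,z)\,dy=0,\qquad \mathrm E\,\partial^\alpha\Delta(w,Z)=0\quad\text{for all }w\text{ and }|\alpha|<k .
$$

Each $f_t$ is regular, with constants uniform in $t$. Each also arises from (1) with the same law of $u$: take $v=(u,\xi)$ with $\xi$ independent and uniform, and let $F(x,v)$ be the $\xi$-quantile of $y$ given $x$ and $z=x-u$ under $f_t$. In the limiting population, the law of $w$ and its first $k-1$ derivatives under intervention are constant along the path. In particular, $\sigma^2$ and $\Lambda$ are constant when $k\ge2$.

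## 3 Bias-corrected Estimation

### 3.1 Estimation of causal derivatives

For a derived trait $\zeta(w)$, let $\hat\beta_j^{-i}(\zeta)=(n-1)^{-1}\sum_{l\ne i}g_{lj}\zeta(w_l)$ be its marginal effect estimate without individual $i$. Define
$$
U_k(\phi,\zeta)=\frac1n\sum_{i=1}^n\phi(w_i)\sum^{\ne}_{j_1,\dots,j_k}\ \prod_{r=1}^k g_{ij_r}\hat\beta^{-i}_{j_r}(\zeta).\tag{2}
$$
The inner sum is $k!$ times an elementary symmetric polynomial, so the usual recursion evaluates it in $O(km)$ steps. Leaving out individual $i$ is the jackknife idea of Angrist, Imbens and Krueger (1999). The use of higher-order U-statistics follows Robins et al. (2008).

For one exposure, let $\hat\alpha_j$ and $\hat\beta_j$ be the ordinary marginal estimates for the outcome and the exposure. Then
$$
U_1(y,x)=\frac n{n-1}\sum_j\Big(\hat\alpha_j\hat\beta_j-\frac1{n^2}\sum_ig_{ij}^2x_iy_i\Big),
$$
which is the MRBEE numerator with an empirical correction term.

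Choose two finite dictionaries, each linearly independent in $L_2(\pi)$. The first, $h(x)$, consists of tame functions. The second, $b(w)$, consists of polynomially bounded functions and includes the constant and the $p$ exposures.

Let $\hat\psi=\hat\gamma^\top h$ be the least squares fit of $y$ on $h(x)$, with mean squared residual $\hat\sigma_h^2$. Let the $(l,s)$ entry of $\hat\Gamma$ be $U_1$ applied to $b_l$ and the $s$th exposure. Put
$$
\hat\Sigma=\frac1n\sum_ib(w_i)b(w_i)^\top,\qquad \hat\Lambda_b=\hat\Gamma^\top\hat\Sigma^{-1}\hat\Gamma,\qquad \hat c=\hat\Sigma^{-1}\hat\Gamma\hat\Lambda_b^{-1}a .
$$
The estimator is
$$
\hat\theta_k=\frac1n\sum_i\partial_a^k\hat\psi(x_i)+U_k(y-\hat\psi,\ \hat c^\top b).\tag{3}
$$
Its first term is the derivative of the observational regression. Its second term is a genetic correction for confounding and for misspecification of that regression.

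### 3.2 Asymptotic behavior

Let $\sigma_h^2=\min_\gamma\mathrm E_0(y-\gamma^\top h)^2$, $\Sigma=\mathrm E_0bb^\top$, $\Gamma=\mathrm E_0bz^\top$ and $\Lambda_b=\Gamma^\top\Sigma^{-1}\Gamma$.

**Theorem 1.** Suppose (C1)–(C3) hold, $k\ge1$, $m\ge n$ and $r_n\to0$. Then $\hat\theta_k-\theta_k=O_P(r_n)$.

**Theorem 2.** Suppose in addition that $k\ge2$ and $m/n\to\infty$. Then:

1. $(\hat\theta_k-\theta_k)/r_n\xrightarrow{D}\mathcal N(0,V_k(b,h))$, where $V_k(b,h)=k!\,\sigma_h^2(a^\top\Lambda_b^{-1}a)^k$.
2. $k!\,\hat\sigma_h^2(a^\top\hat\Lambda_b^{-1}a)^k\xrightarrow{P}V_k(b,h)$.
3. If $\hat\gamma$ and $\hat c$ are set to zero when they are undefined or their norms exceed a sufficiently large constant, then $r_n^{-2}\mathrm E(\hat\theta_k-\theta_k)^2\to V_k(b,h)$.
4. $\inf_{b,h}V_k(b,h)=V_k$.

The convergence is uniform over $B\in\mathcal B_m(C_1)$ and along any path of order $k$.

By Theorem 2, $\hat\theta_k$ is strongly asymptotically unbiased in the sense of Yang et al. (2023), and Wald intervals are asymptotically valid. The dictionaries affect only the variance.

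In the linear Gaussian model, $h=(1,x)$ and $b=(1,x,y)$ give exactly $V_k$. With one exposure, using the exposure alone to build the score, so that $b=(1,x)$, multiplies the variance by $\{1-\mathrm{corr}_0(x,v)^2\}^{-k}$. Thus the outcome should help to construct the instrument.

## 4 Efficiency Bound

### 4.1 Optimal estimation

For a path and a constant $C_1$, define the minimax risk over all estimators by
$$
\mathcal R_n=\inf_{\tilde\theta}\ \sup_{0\le t\le t_0,\ B\in\mathcal B_m(C_1)}\mathrm E(\tilde\theta-\theta_k)^2 .
$$
The estimator may use $f$, $\Delta$, $\Psi$ and the genotype distribution. Only $t$ and $B$ are unknown.

**Theorem 3.** Suppose (C1) and (C3) hold.

1. Let $k\ge1$. There are a path of order $k$ through $f$ and a constant $C_1$ such that $\liminf\mathcal R_n/\min(1,r_n^2)>0$ whenever $m\ge n\to\infty$.
2. Let $k\ge2$, $m/n\to\infty$ and $r_n\to0$. For every path of order $k$ and every $C_1$,
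$$\limsup r_n^{-2}\mathcal R_n\le V_k .$$
For every $\varepsilon>0$ there are a path of order $k$ and a constant $C_1$ such that
$$\liminf r_n^{-2}\mathcal R_n\ge V_k-\varepsilon ,$$
and this remains true when $t_0$ is replaced by any smaller positive constant.

Part 2 is the main result of the paper. Part 1 and Theorem 1 show that its upper limit on $m$ cannot be relaxed. The slope requires $m=o(n^2)$, curvature requires $m=o(n^{3/2})$, and the third derivative requires $m=o(n^{4/3})$.

### 4.2 Optimal testing

**Theorem 4.** Suppose (C1) and (C3) hold, with $p=1$, $k\ge2$ and $C_1\ge\Psi^2$. For any path of order $k$, put
$$
d(w)=\frac{\mathrm E\,\partial_z^k\Delta(w,Z)}{\pi(w)},\qquad \mathcal I=\frac{\Lambda^k\,\mathrm E_0d^2}{k!},
$$
and assume $\mathcal I>0$. Let $m/n\to\infty$, $r_n=O(1)$, $t_n\in[0,t_0]$ and $t_n/r_n\to s<\infty$. Consider tests of $t=0$ against $t=t_n$ that have level $\alpha_0\in(0,1)$ for every $B\in\mathcal B_m(C_1)$. The supremum over these tests of the minimum power over $\mathcal B_m(C_1)$ converges to
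$$
\Phi\big(\Phi^{-1}(\alpha_0)+s\sqrt{\mathcal I}\big).
$$

Theorem 4 includes the boundary $n^{k+1}/m^k\to c_0\in(0,\infty)$. There the two fixed mechanisms $f$ and $f_{t_0}$ correspond to $s=t_0\sqrt{c_0}$, so the best power stays strictly between $\alpha_0$ and 1.

The difficulty in both theorems is that the likelihood, averaged over $B$, has no tractable form. Lemma A.8 bounds its Fisher information using the posterior score of a single individual. Lemmas A.9 and A.10 evaluate that score by removing a few variants and a few individuals, in the spirit of the cavity method (Talagrand, 2011). Lemma A.11 then shows that correlations between individuals add nothing to leading order.

## 5 Discussion

With more instruments than individuals, each further derivative of the causal response costs a factor of order $m/n$ in variance. For $k\ge2$, the exact bound depends on the mechanism only through $\sigma^2$ and $\Lambda$. In practice, the results suggest removing the observational regression from the outcome, building the score from both exposures and outcome, and leaving each individual out of their own score. They also show that a study can estimate a slope precisely while being unable to estimate curvature, which happens when $n^{3/2}\ll m\ll n^2$.

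The results have several limits. They assume individual-level data, valid and independent instruments standardized by their population moments, and an additive first stage. The lower bounds concern the nonseparable model (1), and narrower outcome models may permit better precision. The exact bound is not proved for $k=1$ or for $m\asymp n$, where we obtain only the rate. Finite-sample performance has not been studied here.

## Appendix A. Proof

Constants $C$ may depend on the fixed functions, orders and moment exponents involved, but not on $n$, $m$, $B$ or $t$. Limits are proved along arbitrary admissible sequences of $B$ and $t$, which gives uniformity.

### A.1 Preliminary lemmas

**Lemma A.1 (Moment bounds).** Let $q\ge2$.

(I) Under (C1), a multilinear polynomial $P(g)$ of fixed degree satisfies $\|P\|_{L_q}\le C\|P\|_{L_2}$.

(II) If the $D_i$ are i.i.d. and each $\xi_s(D_1)$ has mean zero, then
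$$\Big\|\sum^{\ne}\xi_1(D_{i_1})\cdots\xi_r(D_{i_r})\Big\|_{L_q}\le Cn^{r/2}\prod_s\|\xi_s\|_{L_q}.$$

Both follow by iterating the martingale inequality $\|\sum d_i\|_{L_q}^2\le C\sum\|d_i\|_{L_q}^2$ (Burkholder, 1973).

**Lemma A.2 (de Jong, 1990).** Let $W_n$ be completely degenerate symmetric U-statistics of fixed order in $n$ i.i.d. variables, with kernels and laws that may depend on $n$. If $\mathrm EW_n^2\to1$ and $\mathrm EW_n^4\to3$, then $W_n\xrightarrow{D}\mathcal N(0,1)$.

**Lemma A.3 (Boucheron, Lugosi and Massart, 2013, Theorem 6.7).** Let $G$ be a function of independent variables $g_j$, and let $g^{[j]}$ denote $g$ with $g_j$ replaced by $g_j'$. If $\sum_j\sup_{g_j'}\{G(g)-G(g^{[j]})\}^2\le v$ for every $g$, then $\Pr(G<\mathrm EG-s)\le e^{-s^2/(2v)}$ for $s>0$.

**Lemma A.4 (van Trees inequality; Gill and Levit, 1995).** Suppose a smooth one-parameter model has Fisher information at most $I$ on $[0,t_0]$. Then every estimator satisfies $\sup_t\mathrm E_t(\hat t-t)^2\ge(I+40/t_0^2)^{-1}$.

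This form follows from the squared-sine prior on $[0,t_0]$.

### A.2 Specific lemmas

**Lemma A.5 (Gaussian replacement).** Let $G$ be tame. Let $\nu_j$ be vectors of fixed dimension with $\sum\|\nu_j\|^2\le C$ and $\sum\|\nu_j\|^4\le C/m$. Put $\kappa_j=\mathrm Eg_j^3$ and $Z_\nu\sim\mathcal N(0,\sum\nu_j\nu_j^\top)$. Then
$$
\mathrm EG\Big(\sum_jg_j\nu_j\Big)-\mathrm EG(Z_\nu)=\frac16\Big\langle\mathrm E\nabla^3G(Z_\nu),\sum_j\kappa_j\nu_j^{\otimes3}\Big\rangle+O(1/m).
$$
In particular, the left side is $O(m^{-1/2})$.

*Proof.* Replace the $g_j$ by standard normal variables one at a time, and let $Z_j$ be the hybrid sum without its $j$th term. These sums have bounded moments of every order. By Taylor expansion, the left side is
$$\frac16\sum_j\kappa_j\langle\mathrm E\nabla^3G(Z_j),\nu_j^{\otimes3}\rangle+O(1/m).$$
This is $O(m^{-1/2})$, because $\sum\|\nu_j\|^3\le Cm^{-1/2}$. The same argument applied to $\nabla^3G$ gives $\mathrm E\nabla^3G(Z_j)=\mathrm E\nabla^3G(Z_\nu)+O(m^{-1/2}+\|\nu_j\|)$. Substitution proves the expansion. ∎

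Let $H_l(g)$ be the tensor $g^{\otimes l}$ with all entries having a repeated index set to zero.

**Lemma A.6 (Tensor moments).** Let $X=\phi(w)H_l(g)$ with $\phi$ polynomially bounded.

(I) For every fixed tensor $T$, $\|\langle X,T\rangle\|_{L_q}\le C\|T\|$. Also $\mathrm E\|X\|^q\le Cm^{lq/2}$. In particular, $\|\mathrm EX\|\le C$ and $\mathrm{cov}(X)\preceq CI$.

(II) For tame $G$, $\|\mathrm E\{G(z)H_l(g)\}-B^{\otimes l}\mathrm E\nabla^lG(z)\|\le Cm^{-1/2}$.

*Proof.* Part (I) follows from Hölder's inequality, Lemma A.1(I) and the boundedness of $g_j$.

For (II), the zero-bias transform (Goldstein and Reinert, 1997) gives $g_j^*$ with $|g_j^*|\le C_0$ and $\mathrm Eg_j\xi(g_j)=\mathrm E\xi'(g_j^*)$ for smooth $\xi$. Apply it at distinct indices $j_1,\dots,j_l$. The corresponding entry becomes $\langle\mathrm E\nabla^lG(z^*),\beta_{j_1}\otimes\dots\otimes\beta_{j_l}\rangle$, where $\|z^*-z\|\le C\sum_r\|\beta_{j_r}\|$. Replacing $z^*$ by $z$ costs at most $C\prod_r\|\beta_{j_r}\|\sum_r\|\beta_{j_r}\|$. The squares of these errors sum to at most $C\sum_j\|\beta_j\|^4$. So do the squared entries of $B^{\otimes l}\mathrm E\nabla^lG$ with a repeated index. ∎

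For polynomially bounded $\phi$ and $\zeta$, put $A_i=\phi(w_i)H_k(g_i)$ and $L_i=\zeta(w_i)g_i$. A tilde on these tensors denotes centering. Define
$$
K(D_0;D_1,\dots,D_k)=\langle\tilde A_0,\tilde L_1\otimes\dots\otimes\tilde L_k\rangle,\qquad W=\frac{\sum^{\ne}K(D_{i_0};D_{i_1},\dots,D_{i_k})}{n(n-1)^k},
$$
$$
\tau_k(\phi,\zeta)=\big\langle\mathrm E\nabla^k\bar\phi(z),\{B^\top B\,\mathrm E\nabla\bar\zeta(z)\}^{\otimes k}\big\rangle .
$$

**Lemma A.7 (Expansion and normality).** Let $m\ge n\to\infty$ and $\nu=\mathrm E_0\phi^2(\mathrm E_0\zeta^2)^k$.

(I) $\mathrm EW^4\le Cr_n^4$ and $\mathrm E(U_k-\tau_k-W)^2\le C(n/m+1/n)r_n^2$.

(II) $\mathrm EK^2=m^k\{\nu+o(1)\}$, and
$$\mathrm E\{K(D_0;D_1,D_2,\dots,D_k)K(D_1;D_0,D_2,\dots,D_k)\}=O(m).$$

(III) If $k\ge2$, $m/n\to\infty$ and $\nu>0$, then $(U_k-\tau_k)/r_n\xrightarrow{D}\mathcal N(0,k!\nu)$, with convergence of second moments.

*Proof.* (I) We have
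$$U_k=\frac1{n(n-1)^k}\sum_{i_0}\ \sum_{i_1,\dots,i_k\ne i_0}\langle A_{i_0},L_{i_1}\otimes\dots\otimes L_{i_k}\rangle .$$
Group the equal indices among $i_1,\dots,i_k$ into $r$ blocks. Since $A_{i_0}$ vanishes at repeated indices, a block of size $l'$ may be replaced by $\zeta^{l'}H_{l'}(g)$. Write each block, and $A_{i_0}$, as its mean plus its centered part. Each resulting nonconstant term is a completely degenerate sum.

Suppose that $s$ blocks, of total size $l$, are centered. Then $s\le l$ and $r-s\le k-l$. Lemma A.6(I) gives the following bounds.

- If $A$ is centered, the kernel has second moment at most $Cm^l$. The term then has second moment at most $Cn^{-1-2k+2r-s}m^l\le Cn^{-1}(m/n)^ln^{s-l}$. The case $s=l=k$ is $W$, and every other case satisfies the claimed remainder bound.
- If $A$ is replaced by its mean and $s\ge1$, the kernel has bounded second moment, because the covariance operators are bounded. The term has second moment $O(1/n)$.
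- The constant terms sum to $\langle\mathrm EA,(\mathrm EL)^{\otimes k}\rangle+O(1/n)$. By Lemma A.6(II), this is $\tau_k+O(m^{-1/2}+1/n)$.

Since $1/m\le1/n\le(n/m)r_n^2$, the remainder bound follows. Conditioning on the $\tilde L_i$ gives $\mathrm EK^4\le Cm^{2k}$. A product in $\mathrm EW^4$ vanishes unless every index occurs at least twice, so $\mathrm EW^4\le Cr_n^4$.

(II) The variables $g_jg_l-1\{j=l\}$, $j\le l$, are orthogonal and bounded. Bessel's inequality gives $\|\mathrm{cov}(L)-\mathrm E\zeta^2\,I\|\le C$, so this difference has nuclear norm $O(\sqrt m)$. Hence
$$
\mathrm EK^2=\mathrm{tr}\{\mathrm{cov}(A)\,\mathrm{cov}(L)^{\otimes k}\}=(\mathrm E\zeta^2)^k\,\mathrm{tr}\,\mathrm{cov}(A)+O(m^{k-1/2}).
$$
The ratio $\|H_k(g)\|^2/m^k$ is bounded and tends to 1 in probability. Together with Lemma A.5, this proves the first claim.

For the second, put $M=\mathrm E(\tilde A\otimes\tilde L)$. Each of its $m$ slices $\mathrm E(\tilde A\tilde L_j)$, where $j$ now indexes a coordinate, has bounded norm. Thus $\|M\|^2\le Cm$. Given $T=\tilde L_2\otimes\dots\otimes\tilde L_k$, the expectation in question is $\mathrm{tr}(M[T]^2)$, where $M[T]$ is the matrix obtained by contracting $k-1$ indices of $\tilde A$ with $T$. Finally, $\mathrm E\|M[T]\|^2\le C\|M\|^2$.

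(III) Part (II) gives $\mathrm EW^2/r_n^2\to k!\nu$. We check the fourth moment through contractions, as in Döbler and Peccati (2019).

Split the arguments of $K$ into two nonempty groups, and let $l\ge1$ be the size of the group without $D_0$. Then $K=\langle X,Y\rangle$, where $Y$ is the product of those $l$ factors $\tilde L_i$. The second-moment operators of $X$ and $Y$ are bounded by $Cm^{k-l}$ and $C$. Thus $K$, viewed as an integral operator between the groups, has norm $O(m^{(k-1)/2})$. The same holds for its symmetrization.

Expand the fourth power of the unnormalized symmetrized sum over quadruples of index sets. Quadruples with an index occurring more than twice contribute $O(n^{2k+1}m^{2k})$. Those consisting of two disjoint equal pairs contribute $3+o(1)$ times the squared variance.

In each remaining quadruple, two sets overlap partially. Integrate out their intersection, and likewise the intersection of the other two sets. The operator bound and the Cauchy–Schwarz inequality bound the expectation by $Cm^{(k-1)/2}m^{3k/2}$. These quadruples contribute $O(n^{2k+2}m^{2k-1/2})$. The squared variance has order $n^{2k+2}m^{2k}$, so Lemma A.2 and part (I) finish the proof. ∎

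**Lemma A.8 (Information in an exchangeable mixture).** Let $D_1,D_2,\dots$ be i.i.d. given a random element $\epsilon$. Let $S_i=S(\epsilon,D_i)$ be square integrable with $\mathrm E(S_i\mid\epsilon)=0$. Define
$$
I_n=\mathrm E\Big[\Big\{\mathrm E\Big(\sum_{i\le n}S_i\Bigm|D_{1:n}\Big)\Big\}^2\Big],\qquad J_n=\mathrm E\big[\{\mathrm E(S_1\mid D_{1:n})\}^2\big].
$$
Let $\xi_{12}=\mathrm E(S_1\mid D_{1:n})-\mathrm E(S_1\mid D_{-2})$, where $D_{-2}$ omits individual 2, and define $\xi_{21}$ symmetrically. Then $I_n$ is nondecreasing and, for $n\ge2$,
$$
\mathrm E\xi_{12}^2=J_n-J_{n-1},\qquad I_n\le nJ_n+n(n-1)\mathrm E\xi_{12}\xi_{21},\qquad I_n\le3nJ_{2n}.
$$

*Proof.* Monotonicity and the identity follow from the tower property. Put $\hat S_i=\mathrm E(S_i\mid D_{1:n})$, $X_1=\mathrm E(S_1\mid D_{-2})$ and $X_2=\mathrm E(S_2\mid D_{-1})$.

Since $\mathrm E(S_2\mid\epsilon,D_{-2})=0$, we have $\mathrm EX_1\hat S_2=\mathrm EX_1S_2=0$. Similarly $\mathrm EX_2\hat S_1=0$. Therefore
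$$\mathrm E\xi_{12}\xi_{21}=\mathrm E\hat S_1\hat S_2+\mathrm EX_1X_2 .$$
Given $(\epsilon,D_{3:n})$, the variables $X_1$ and $X_2$ are i.i.d., so $\mathrm EX_1X_2\ge0$. As $I_n=nJ_n+n(n-1)\mathrm E\hat S_1\hat S_2$, the first inequality follows.

The Cauchy–Schwarz inequality now gives $I_N/N\le NJ_N-(N-1)J_{N-1}$. Summing over $n\le N\le2n$ yields $I_n\log2\le2nJ_{2n}$. ∎

**A prior on the genetic effects.** For the next three lemmas, change the coordinates of $z$ linearly so that $\Psi=I$. This preserves regularity. Write $z^{(1)}$ for the first coordinate and $\partial_1$ for its derivative. Call a path *aligned* if $\mathrm E\partial^\alpha\Delta(w,Z)=0$ whenever $\alpha_1<k$. For $p=1$, every path of order $k$ is aligned. Fix an aligned path and put
$$
d=\mathrm E\partial_1^k\Delta(\cdot,Z)/\pi,\qquad \lambda=\Lambda_{11},\qquad \mathcal I=\lambda^k\mathrm E_0d^2/k!,\qquad \rho=n/m .
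$$
The function $d$ is bounded.

Divide the variants into blocks $\mathcal M_1,\dots,\mathcal M_p$ of sizes $m_s\asymp m$. For $j\in\mathcal M_s$, let $\beta_j=\epsilon_je_s/\sqrt{m_s}$, where $e_s$ is a coordinate vector and the $\epsilon_j$ are independent uniform signs. Then $B\in\mathcal B_m(C_1)$ for some $C_1$.

Take $S_i=\Delta(w_i,z_i)/f_t(w_i\mid z_i)$, which is bounded. The quantity $I_n$ of Lemma A.8 is then the Fisher information for $t$ in the mixture over $\epsilon$. For two independent posterior draws $\epsilon,\epsilon'$, let
$$R_s=\frac1{m_s}\sum_{j\in\mathcal M_s}\epsilon_j\epsilon_j',\qquad R=\max_s|R_s|.$$

**Lemma A.9 (Posterior correlations).** Let $n\le2m$ with $m$ large. For a set $\mathcal S$ of variants of fixed size, put $M_{\mathcal S}=\mathrm E[\{\mathrm E(\prod_{j\in\mathcal S}\epsilon_j\mid D_{1:n})\}^2]$.

(I) $M_{\mathcal S}\le C\rho^{|\mathcal S|}$ and $\|R\|_{L_q}\le C(\rho+m^{-1/2})$.

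(II) If $k\ge2$, $n\to\infty$, $\rho\to0$, $\mathcal S\subset\mathcal M_1$ and $|\mathcal S|=k$, then $M_{\mathcal S}=\{\lambda^k+o(1)\}(n/m_1)^k$.

*Proof.* (I) For $\gamma\in[-1,1]^{\mathcal S}$, let $z_i(\gamma)$ be the genetic value with the signs in $\mathcal S$ replaced by $\gamma$. Let $Q_\gamma$ be the resulting joint law of the data and the other signs, and put $Q=Q_0$. The likelihood ratio is
$$
\mathcal L(\gamma)=\frac{dQ_\gamma}{dQ}=\prod_i\frac{f_t(w_i\mid z_i(\gamma))}{f_t(w_i\mid z_i(0))}.
$$
Condition on the genotypes and signs. By Definition 1(b), each factor $\ell$ has mean 1, bounded positive and negative moments, and $\|\ell-1\|_{L_4}\le Cm^{-1/2}$. Taylor expansion gives $\mathrm E_Q\ell^q\le1+C/m$ for each real $q$. Hence $\mathrm E_Q\mathcal L(\gamma)^q\le C$.

By the product rule, $\partial^\alpha\mathcal L/\mathcal L$ is a finite combination of sums of the form in Lemma A.1(II), with $r\le|\alpha|$ and coefficients $O(m^{-|\alpha|/2})$. Each factor in these sums is a bounded function of $g_i$ times a derivative of $f_t$ divided by $f_t$, and so is centered under $Q_\gamma$. That lemma and Hölder's inequality give
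$$
\|\partial^\alpha\mathcal L(\gamma)\|_{L_q(Q)}\le C\rho^{|\alpha|/2}.\tag{4}
$$

Let $\mathcal L_\emptyset$ and $\mathcal L_{\mathcal S}$ be the averages of $\mathcal L(\gamma)$ and $\mathcal L(\gamma)\prod_j\gamma_j$ over $\{-1,1\}^{\mathcal S}$. The second is also the average of $\partial_{\mathcal S}\mathcal L$ over the solid cube, where $\partial_{\mathcal S}$ differentiates once in each coordinate. Bayes' formula gives
$$
M_{\mathcal S}=\mathrm E_Q\frac{\{\mathrm E_Q(\mathcal L_{\mathcal S}\mid D_{1:n})\}^2}{\mathrm E_Q(\mathcal L_\emptyset\mid D_{1:n})}.\tag{5}
$$
The bound on $M_{\mathcal S}$ follows from (4) and the inequalities of Jensen and Hölder.

For even $q$, expand $\mathrm ER_s^q$ over $q$-tuples of variants. Each tuple contributes $m_s^{-q}M_{\mathcal S}$, where $\mathcal S$ is its set of indices of odd multiplicity. There are $O(m^{q-r})$ tuples with $|\mathcal S|=q-2r$. Thus $\mathrm ER_s^q\le C\sum_{r\le q/2}m^{-r}\rho^{q-2r}$, which proves (I). This proof also applies when finitely many variants have zero effect.

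(II) By (4), in every $L_q(Q)$ we have $\mathcal L_\emptyset=1+O(\rho^{1/2})$ and $\mathcal L_{\mathcal S}=\partial_{\mathcal S}\mathcal L(0)+O(\rho^{(k+1)/2})$. Write $\mathcal S=\{j_1,\dots,j_k\}$ and $s_i=\partial_1\log f_t(w_i\mid z_i(0))$. Then
$$
\partial_{\mathcal S}\mathcal L(0)=m_1^{-k/2}\sum^{\ne}_{i_1,\dots,i_k}\prod_rg_{i_rj_r}s_{i_r}+O(\rho^{k/2}n^{-1/2}).
$$
Under $Q$, the genotype columns in $\mathcal S$ are independent of everything else, and the displayed genotype monomials are orthonormal. So (5) becomes
$$
M_{\mathcal S}=(n/m_1)^k\{\mathrm E_QX^2+o(1)\},\qquad X=\mathrm E_Q(s_1\cdots s_k\mid D_{1:n}).
$$

Let $\mathrm E^*$ average the signs over their $Q$-posterior given $D_{k+1:n}$. Given these data and $g_1,\dots,g_k$, the density of $(w_1,\dots,w_k)$ is the denominator of
$$
X=\frac{\mathrm E^*\prod_{i\le k}\partial_1f_t(w_i\mid z_i(0))}{\mathrm E^*\prod_{i\le k}f_t(w_i\mid z_i(0))}.
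$$
By (I), the overlaps of two draws from this posterior tend to zero. By the central limit theorem, the $2k$ genetic values that the two draws assign to individuals $1,\dots,k$ converge jointly to independent standard normal vectors.

For fixed $w_1,\dots,w_k$, both products above are bounded Lipschitz functions of the genetic values. Expanding squares with two draws therefore shows that the numerator and denominator converge in $L_2$ to their Gaussian expectations. These are $\prod_i\pi(w_i)\zeta^*(w_i)$ and $\prod_i\pi(w_i)$, where $\zeta^*=\mathrm E_0(z^{(1)}\mid w)$. They do not depend on $t$, because $k\ge2$.

By Scheffé's lemma, $X$ converges in law to a product of $k$ independent copies of $\zeta^*(w)$. Since $\mathrm E_QX^4\le C$, it follows that $\mathrm E_QX^2\to\lambda^k$. ∎

**Lemma A.10 (Information from one individual).** For $n\le2m$ and large $m$, $J_n\le C(\rho^k+1/m)$. If $k\ge2$, $\rho\to0$ and $m\rho^k\to\infty$, then $J_n\le\{\mathcal I+o(1)\}(n/m_1)^k$.

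*Proof.* Let $\mathrm E^*$ now average over the posterior given $D_{2:n}$, and put $z=B^\top g_1$. Then
$$
J_n=\mathrm E\int\frac{\{\mathrm E^*\Delta(w,z)\}^2}{\mathrm E^*f_t(w\mid z)}\,dw.\tag{6}
$$
The integrand is bounded and vanishes for $w$ outside a fixed compact set. The following estimates are uniform on that set.

For the numerator, use two posterior draws and apply Lemma A.5 to $\Delta(w,z)\Delta(w,z')$. Each nonzero entry of the third-cumulant tensor is $m_s^{-3/2}\sum_{j\in\mathcal M_s}\kappa_j\epsilon_j$, or the same expression with $\epsilon'$. Both draws are marginally uniform, so these entries have expected absolute value $O(1/m)$.

By Mehler's formula, the Gaussian expectation is
$$\sum_\alpha\frac{\{\mathrm E\partial^\alpha\Delta(w,Z)\}^2}{\alpha!}\prod_sR_s^{\alpha_s}.$$
The coefficients have a bounded sum and vanish unless $\alpha_1\ge k$. Also $\mathrm ER_1^k\le\bar M+C/m$, where $\bar M$ is the largest $M_{\mathcal S}$ over $k$-subsets of $\mathcal M_1$ at sample size $n-1$. Lemma A.9(I) therefore gives
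$$
\mathrm E\big[\{\mathrm E^*\Delta(w,z)\}^2\big]\le\frac{\pi(w)^2d(w)^2}{k!}\bar M+C(\rho^{k+1}+1/m).\tag{7}
$$

For the denominator, put $G(g)=\mathrm E^*f_t(w\mid B^\top g)$. Its mean over $g$ is $\pi(w)+O(m^{-1/2})$ by Lemma A.5. Moreover, $|\partial_j^2G|\le C/m$ and
$$
\|\nabla G\|^2=\sum_s\mathrm E^*\{\partial_sf_t(w\mid z)\,\partial_sf_t(w\mid z')R_s\}\le C\,\mathrm E^*R .
$$
So Lemma A.3 applies, given $D_{2:n}$, with $v=C(\mathrm E^*R+1/m)$. For fixed $\eta\in(0,1)$ and large $m$,
$$
\Pr\{G<(1-\eta)\pi(w)\}\le C_\eta\mathrm Ev^{k+1}\le C_\eta(\rho^{k+1}+1/m).
$$
Combining this with (6) and (7), we obtain
$$J_n\le\frac{\bar M\,\mathrm E_0d^2}{(1-\eta)k!}+C_\eta(\rho^{k+1}+1/m).$$
Both claims now follow from Lemma A.9. ∎

**Lemma A.11 (Fisher information).**

(I) For $m\ge n\to\infty$, $\sup_tI_n\le C(r_n^{-2}+1)$.

(II) Let $k\ge2$, $\mathcal I>0$, $\rho\to0$ and $r_n=O(1)$. If $0<\eta<1/2$ and $m_1\ge(1-\eta^3)m$, then
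$$\limsup\ r_n^2\sup_tI_n\le\mathcal I+C'\eta ,$$
where $C'$ depends only on $k$ and $\mathcal I$.

*Proof.* Part (I) follows from Lemmas A.8 and A.10, because $n\rho^k=r_n^{-2}$.

For (II), note that $m\rho^k=r_n^{-2}/\rho\to\infty$. Throughout the range $\eta^3n\le N\le2n$, Lemma A.10 gives
$$
J_N\le\{\mathcal I+C'\eta^3+o(1)\}(N/m)^k.\tag{8}
$$
We will show that an explicit statistic accounts for almost all of the increments $J_N-J_{N-1}$.

For bounded $\zeta$ with $\mathrm E_0\zeta^2=1$, put $\ell_\zeta=\mathrm E_0\{\zeta z^{(1)}\}$ and $\mathcal I_\zeta=\ell_\zeta^{2k}\mathrm E_0d^2/k!\le\mathcal I$. By approximating $\zeta^*/\sqrt\lambda$, choose $\zeta$ with $\ell_\zeta>0$ and $\mathcal I_\zeta\ge\mathcal I-\eta^3$. With $\phi=d$, define
$$
T_{12}=\sum^{\ne}_{3\le i_2,\dots,i_k\le N}\langle A_1,L_2\otimes L_{i_2}\otimes\dots\otimes L_{i_k}\rangle ,
$$
and define $T_{21}$ symmetrically.

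Condition on $\epsilon$ and split each factor into its mean and its centered part, as in Lemma A.7. Terms in which some factor is replaced by its mean have second moment $O(N^km^{k-1})$. Those in which $L_2$ is so replaced have second moment $O(N^{k-1}m^{k-1})$. Applying Lemma A.7(II) to the fully centered term gives
$$
\mathrm ET_{12}^2=\{(k-1)!\,\mathrm E_0d^2+o(1)\}N^{k-1}m^k,\qquad \mathrm ET_{12}T_{21}=o(N^{k-1}m^k),\tag{9}
$$
and we also have $\mathrm E[\{\mathrm E(T_{12}\mid\epsilon,D_{-2})\}^2]\le CN^{k-1}m^{k-1}$.

Next, $\mathrm E(S_1A_1\mid\epsilon)=\mathrm E\{G(z)H_k(g)\mid\epsilon\}$ with $G(z)=\int d(w)\Delta(w,z)\,dw$. Alignment gives $\mathrm E\nabla^kG(Z)=\mathrm E_0d^2\,e_1^{\otimes k}$. Lemmas A.5 and A.6(II), with Gaussian integration by parts, yield
$$\mathrm ES_1T_{12}=N^{k-1}\{\ell_\zeta^k\,\mathrm E_0d^2+o(1)\}.$$
On the other hand, conditioning on $(\epsilon,D_{-2})$ gives
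$$
|\mathrm E\{\mathrm E(S_1\mid D_{-2})T_{12}\}|\le C(J_NN^{k-1}m^{k-1})^{1/2}=O(N^{k-1}\rho^{1/2}).
$$
Since $T_{12}$ is a function of the data, it follows that $\mathrm E\xi_{12}T_{12}=N^{k-1}\{\ell_\zeta^k\mathrm E_0d^2+o(1)\}$.

Let $P_{12}$ be the $L_2$ projection of $\xi_{12}$ on $T_{12}$, and let $\delta_N=\mathrm E(\xi_{12}-P_{12})^2$. By (9) and Lemma A.8,
$$
\mathrm EP_{12}^2=\{k\mathcal I_\zeta+o(1)\}N^{k-1}/m^k,\qquad J_N-J_{N-1}=\mathrm EP_{12}^2+\delta_N .
$$
Summing over $\eta^3n<N\le2n$ and using (8) gives $\sum_N\delta_N\le\{C'\eta^3+o(1)\}\rho^k$. Hence some $N\in(n,(1+\eta)n]$ has $\delta_N\le\{C'\eta^2+o(1)\}\rho^k/n$. For this $N$, (9) gives
$$
\mathrm E\xi_{12}\xi_{21}\le\mathrm EP_{12}P_{21}+2(\delta_N\mathrm EP_{12}^2)^{1/2}+\delta_N\le\{C'\eta+o(1)\}\rho^k/n .
$$
Lemma A.8 and (8) now yield $I_n\le I_N\le\{\mathcal I+C'\eta+o(1)\}n\rho^k$. ∎

### A.3 Proofs of theorems in section 3

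*Proof of Theorems 1 and 2.* Let $\Gamma_n$ have rows $\{\mathrm E\nabla\bar b_l(z)\}^\top B^\top B$. Lemma A.7(I) at order one gives $\mathrm E\|\hat\Gamma-\Gamma_n\|^2\le Cm/n^2\le Cr_n^2$. Lemma A.5 and Gaussian integration by parts give $\Gamma_n\to\Gamma$. The matrix $\Gamma$ has full column rank, since it contains $\Psi$.

It follows that $\hat\sigma_h^2$, $\hat\Lambda_b$, $\hat\gamma$ and $\hat c$ converge in probability to their population values. This proves part 2 of Theorem 2. The limit $c$ of $\hat c$ satisfies $c^\top\Sigma c=a^\top\Lambda_b^{-1}a$.

Put $\mathcal Z_n(\gamma,c)=r_n^{-1}(U_k-\tau_k)(y-\gamma^\top h,c^\top b)$. This is a polynomial of fixed degree in $(\gamma,c)$. Its coefficients are fixed linear combinations of its values on a finite grid, so they are bounded in $L_2$ by Lemma A.7(I). Substituting $(\hat\gamma,\hat c)$ for their limits therefore changes $\mathcal Z_n$ by $o_P(1)$.

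Since $\hat\Gamma^\top\hat c=a$, we have $\Gamma_n^\top\hat c=a+O_P(\sqrt m/n)$. Since $x=z+u$, we have $\mathrm E\partial_a^k\bar h(z)=\mathrm E\partial_a^kh(x)$. Thus
$$
\tau_k(y-\hat\psi,\hat c^\top b)=\theta_k-\hat\gamma^\top\mathrm E\partial_a^kh(x)+O_P(\sqrt m/n).
$$
The first term of (3) is $\hat\gamma^\top\mathrm E\partial_a^kh(x)+O_P(n^{-1/2})$. Hence
$$
\hat\theta_k-\theta_k=r_n\mathcal Z_n(\hat\gamma,\hat c)+O_P(\sqrt m/n).\tag{10}
$$
This proves Theorem 1. If $k\ge2$ and $m/n\to\infty$, the remainder is $o_P(r_n)$, and Lemma A.7(III) gives part 1 of Theorem 2.

For part 3, the coefficients are reset with probability $O(m/n^2)$, by Chebyshev's inequality. After resetting they are bounded, so the remainder in (10) has second moment $O(m/n^2)=o(r_n^2)$. By Lemma A.7(I), each coefficient of $\mathcal Z_n$ is the sum of a term bounded in $L_4$ and a term tending to zero in $L_2$. So $\mathcal Z_n(\hat\gamma,\hat c)^2$ is uniformly integrable, and the second moments converge.

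For part 4, $\Lambda_b$ is the covariance of the projection of $z$ on the span of $b$. Thus $\Lambda_b\preceq\Lambda$, and clearly $\sigma_h^2\ge\sigma^2$. Approximating $\mathrm E_0(z\mid w)$ by bounded functions and $\mathrm E_0(y\mid x)$ by smooth compactly supported functions makes both gaps arbitrarily small. ∎

### A.4 Proofs of theorems in section 4

*Proof of Theorem 3.* The upper bound follows from parts 3 and 4 of Theorem 2, since $V_k(b,h)$ is constant along the path.

For the lower bounds, choose coordinates for $z$ in which $\Psi=I$ and $\Lambda^{-1}a$ is parallel to $e_1$, transforming $a$ and $B$ accordingly. The quantity $a^\top\Lambda^{-1}a$ is unchanged. It equals $a_1^2/\lambda$, where $a_1\ne0$ is the first coordinate of $a$.

For a large cube $\mathcal K$, put
$$
d(w)=1\{w\in\mathcal K\}\,\{y-\mathrm E_0(y\mid x,\ w\in\mathcal K)\}.
$$
Then $\mathrm E_0(d\mid x)=0$ and $\mathrm E_0(yd)=\mathrm E_0d^2$. By dominated convergence, $\mathrm E_0d^2\to\sigma^2$ as the cube grows.

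Choose a smooth compactly supported $\omega$ with $\mathrm E\omega^{(l)}(Z^{(1)})=1\{l=k\}$ for $0\le l\le k$. It exists because the Hermite polynomials are linearly independent on every interval. Choose a smooth compactly supported function $\chi$ of the other coordinates with Gaussian mean 1, taking $\chi=1$ if $p=1$. Then
$$
\Delta(w,z)=d(w)\,\pi(w)\,\omega(z^{(1)})\,\chi(z^{(2)},\dots,z^{(p)})
$$
defines an aligned path for small $t_0$, and its associated function is this $d$.

In the limiting population, the target is affine in $t$ with slope $a_1^k\mathrm E_0d^2$. Under the sign prior, Lemma A.5 shows that $\theta_k$ differs from this affine function by $O(1/m)$ in $L_2$. Lemma A.4, applied to the mixture, gives
$$
\mathcal R_n^{1/2}\ge|a_1|^k\,\mathrm E_0d^2\,\Big(\sup_tI_n+40/t_0^2\Big)^{-1/2}-C/m .
$$
Since $r_n\ge m^{-1/2}$, Lemma A.11(I) proves part 1.

For part 2, choose blocks with $m_1\ge(1-\eta^3)m$ and all $m_s\asymp m$. This choice determines $C_1$. Lemma A.11(II) gives
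$$
\liminf r_n^{-2}\mathcal R_n\ge\frac{a_1^{2k}(\mathrm E_0d^2)^2}{\lambda^k\mathrm E_0d^2/k!+C'\eta}.
$$
As $\eta\to0$, the right side tends to $k!\,\mathrm E_0d^2\,(a^\top\Lambda^{-1}a)^k$. Choosing first the cube large and then $\eta$ small completes the proof. ∎

*Proof of Theorem 4.* Rescale $z$ so that $\Psi=1$, which leaves $\mathcal I$ unchanged. Take $\zeta$ as in Lemma A.11. By Lemma A.5, $\tau_k(d,\zeta)=\tau^\circ(t)+O(m^{-1/2})$ uniformly in $B$, where $\tau^\circ$ is affine with slope $\ell_\zeta^k\mathrm E_0d^2$. Since $m^{-1/2}=o(r_n)$, Lemma A.7 shows that
$$
\mathcal W_t=\frac{U_k(d,\zeta)-\tau^\circ(t)}{r_n(k!\,\mathrm E_0d^2)^{1/2}}
$$
is asymptotically standard normal under $f_t$, uniformly in $t$ and $B$, with second moment tending to 1. Under $f_{t_n}$, the statistic $\mathcal W_0$ thus converges to $\mathcal N(s\sqrt{\mathcal I_\zeta},1)$. Reject for large $\mathcal W_0$ at a nominal level just below $\alpha_0$, and let $\mathcal I_\zeta\to\mathcal I$. This shows that the stated power can be approached.

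For the converse, use the sign prior, and let $\dot\ell_t$ be the score of the mixture. Here $m_1=m$, so Lemma A.11(II) gives $\limsup r_n^2\sup_t\mathrm E_t\dot\ell_t^2\le\mathcal I$.

The mean $\mathrm E_tU_k(d,\zeta)$ is a polynomial in $t$ of degree at most $k+1$. It converges uniformly to $\tau^\circ$, so its derivative converges too. That derivative is $\mathrm E_t(\dot\ell_tU_k)$, and therefore $\mathrm E_t(r_n\dot\ell_t\mathcal W_t)\to\sqrt{\mathcal I_\zeta}$. Consequently
$$
\limsup\ \sup_t\mathrm E_t\big(r_n\dot\ell_t-\sqrt{\mathcal I_\zeta}\,\mathcal W_t\big)^2\le\mathcal I-\mathcal I_\zeta .
$$
The right side can be made arbitrarily small. Hence $r_n\dot\ell_t\xrightarrow{D}\mathcal N(0,\mathcal I)$ uniformly in $t$, with bounded second moments.

For any sequence of tests of level $\alpha_0$, let $P_n(u)$ be the rejection probability under the mixture at $t=ut_n$, for $0\le u\le1$. For every real $c$,
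$$
P_n'(u)\le cP_n(u)+\mathrm E_{ut_n}(t_n\dot\ell_{ut_n}-c)_+ .
$$
The functions $P_n$ are uniformly Lipschitz. Let $P$ be a subsequential limit and $Z$ a standard normal variable. For almost every $u$ and all $c$, we obtain $P'\le cP+\mathrm E(s\sqrt{\mathcal I}Z-c)_+$. Minimizing over $c$ gives $\{\Phi^{-1}(P)\}'\le s\sqrt{\mathcal I}$ almost everywhere on the set where $0<P<1$.

Since $P(0)\le\alpha_0$, it follows that $P(1)\le\Phi(\Phi^{-1}(\alpha_0)+s\sqrt{\mathcal I})$. The minimum power over $B$ is at most the mixture power, which proves the theorem. ∎
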